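# Uncertainty in Routing Networks with Convex Costs: How much can caution hurt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every user of a routing network multiplies the congestion-dependent part of each edge cost by the same factor $r$. Sekar, Zheng, Ratliff and Zhang showed that moderate caution ($r>1$) never raises the equilibrium cost when all costs have the form $ax^d+b$ with a common $d$. They proposed extending their results to convex costs. We show that this guarantee does not extend, and we determine how badly it fails.

For polynomials of degree at most $d$ with nonnegative coefficients, we find the exact worst-case factor by which caution raises the cost. It is attained with three nodes and at most two commodities, and for fixed $r>1$ it is asymptotic to $(1-1/r)^2d/(4\ln d)$. For convex costs, one commodity, $n$ nodes and $1<r\le4$, the worst-case factor is exactly $1+(1-1/r)\lfloor n/2\rfloor$. Finally, we find the least $\sigma(r)$ such that, in every network with convex costs, caution is no worse than multiplying the traffic by $\sigma(r)$. For $r=2$, this is just under 13% more traffic.

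**Index Terms:** Network Routing, Uncertainty, Nash Equilibrium, Lower Bounds

## I. Introduction

Drivers usually know how long a road takes when it is empty, but they must guess the delay caused by other traffic. Sekar, Zheng, Ratliff and Zhang [1] model this by letting users multiply the congestion-dependent part of each cost by an uncertainty level $r$.

Their first main result concerns users who share one level, and costs $a_ex^d+b_e$ that share one degree. On every network, caution with $1\le r\le d+1$ weakly lowers the social cost, and under-estimation weakly raises it [1, Thm. 1 and Prop. 2]. The helpful range widens with $d$, which suggests that caution becomes safer as costs become steeper. The common degree is assumed there for convenience, and arbitrary convex costs are left as future work.

The links of a transportation network need not congest in the same way. We therefore ask two questions: (i) *how much can caution hurt when edges have costs of different shapes*, and (ii) *what guarantee remains valid for all convex costs?* It turns out that the common degree is essential. Without it, steep costs make caution more dangerous, and the harm can have the same order as the classical price of anarchy.

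### A. Contributions

All users share one uncertainty level, and $S(r)$ denotes the equilibrium social cost at level $r$. The following results make no assumption on the topology.

- **(a)** Suppose a family of convex congestion terms is closed under positive multiples, and free-flow costs are arbitrary. The guarantee of [1] can hold at a level $r\ne1$ only if the family consists of the multiples of one power (Theorem 1).
- **(b)** For polynomials of degree at most $d$ with nonnegative coefficients, we determine the maximum of $S(r)/S(1)$ for every $r>1$ (Theorem 2). It is attained on a triangle with at most two commodities. For fixed $r$ it is $(1+o(1))(1-1/r)^2d/(4\ln d)$. Likewise, a fixed level $q<1$ can *lower* the cost by a factor $(1+o(1))(1-q)^2d/(4\ln d)$, and no more.
- **(c)** For convex costs and every $r>1$, we determine the least $\sigma(r)$ such that cautious users never incur more total cost than $\sigma(r)$ times as many accurate users (Theorem 3).

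For a single commodity with convex costs, we show the following (Theorem 4).

- **(d)** On $n$ nodes, the supremum of $S(r)/S(1)$ is $1+(1-1/r)\lfloor n/2\rfloor$ for $1<r\le4$.
- **(e)** On series-parallel networks, it is $2-1/r$ for $1<r\le4$ and $(r+3)/4$ for $r\ge4$.

### B. Comparison with Other Models of Uncertainty

Caution has the same effect as a toll proportional to the delay above free-flow time. This is the $\Delta$-tolling rule of Sharon et al. [2], so our bounds also apply to its static equilibria. Brown and Marden [3] call the worst ratio of tolled to untolled cost the *perversity index*. They show that, over all convex costs, only generalized marginal-cost tolls can have index one among tolls computed from an edge's own cost function. The mere possibility of harm therefore follows from their work. We determine its size, and the cost families that avoid it. Meir and Parkes [4] study related biases, with the social optimum as the benchmark.

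The best previous bounds we know for our setting come from more permissive models.

- An equilibrium at level $r=1+\epsilon$ is an $\epsilon$-approximate equilibrium. For degree $d$, Cheng and Jiang [5] found the exact worst ratio of approximate to exact equilibrium cost. It is $1+\sqrt{d\epsilon}+O_d(\epsilon)$ for small $\epsilon$, and exponential in $d$ for fixed $\epsilon$. For caution we obtain at most $e^{\epsilon\sqrt d}$ when $\epsilon\le1$, and $\Theta(d/\log d)$ for fixed $\epsilon$.
- The deviation bounds of Kleer and Schäfer [6], [7] give $1+(r-1)\lfloor n/2\rfloor$ for one commodity, and $r$ for series-parallel networks. Theorem 4 is strictly stronger for every $r>1$, and replaces growth of order $rn$ by growth of order $r+n$.

The lower bounds in these models do not carry over, because their examples may choose the deviations freely. Here a single number determines them.

We borrow several techniques. Weighting the equilibrium conditions of both flows is a primal-dual argument, also used in [5]. Alternating paths and Braess graphs come from [8], [9] and were applied to biased users in [10], [6]. Lemma 3 uses the geometric estimate of [11]. Comparison with increased traffic goes back to [12].

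### C. Organization

Section II gives the model. Section III proves the results for arbitrary networks, and Section IV treats a single commodity. Section V concludes. The lemmas are proved in the Appendix.

## II. Model and Preliminaries

Let $G=(V,E)$ be a directed graph, possibly with parallel edges. Each of finitely many commodities routes a given demand along simple paths from its source to its destination. For a feasible flow $x$, let $x_e$ be the total load on edge $e$. The true cost of $e$ is
$$C_e(x_e)=g_e(x_e)+b_e .$$
Here $b_e\ge0$ is the *free-flow cost*. The *congestion term* $g_e:[0,\infty)\to[0,\infty)$ is convex with $g_e(0)=0$. Every nonnegative, nondecreasing convex cost has this form. We will use that $g_e(x)/x$ is nondecreasing. A *hinge* is a congestion term $a\max\{0,x-c\}$ with $a,c\ge0$.

Users at level $r>0$ perceive the cost $rg_e(x_e)+b_e$. For $g_e(x)=a_ex^d$, this is the model of [1].

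### A. Nash Equilibrium Concept

**Definition 1.** A feasible flow $x$ is an *equilibrium at level $r$* if every commodity uses only shortest paths for the edge lengths $g_e(x_e)+b_e/r$.

Equilibria exist, since they are the minimizers of the convex potential $\sum_e\big(\int_0^{x_e}g_e+b_ex_e/r\big)$. They satisfy
$$\sum_e\big(g_e(x_e)+b_e/r\big)(x_e-x'_e)\le0\quad\text{for every feasible }x'. \tag{1}$$

### B. Social Cost

The social cost is $C(x)=A(x)+B(x)$, where
$$A(x)=\sum_ex_eg_e(x_e),\qquad B(x)=\sum_eb_ex_e .$$

All equilibria at level $r$ have the same social cost $S(r)$. Indeed, adding (1) for two equilibria $x,x'$ gives $g_e(x_e)=g_e(x'_e)$ on every edge. Since $g_e$ is strictly increasing where it is positive, $A(x)=A(x')$. Then (1) gives $B(x)=B(x')$. We write $S(r;\sigma)$ for the equilibrium cost when all demands are multiplied by $\sigma$.

To treat both directions of error together, we fix **two levels $0<q\le1\le r$ with $q<r$**, and put
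$$\beta=q/r,\qquad\gamma=1-\beta .$$
We study $S(r)/S(q)$. For $q=1$ it measures the harm of caution, and for $r=1$ the benefit of under-estimation. By [1], it is at most one for a common degree $d$ and $r\le d+1$.

### C. The Triangle

Several examples use the network with nodes $s,v,t$ and three edges:

| Edge | $e_1=(s,t)$ | $e_2=(s,v)$ | $e_3=(v,t)$ |
|---|---|---|---|
| Cost | $g_1(x_1)$ | $g_2(x_2)$ | $b$ |

*Through* traffic goes from $s$ to $t$, either directly or by the detour through $v$. *Local* traffic, if present, goes from $s$ to $v$. Any feasible flow with $g_1(x_1)=g_2(x_2)+b/r$ is an equilibrium at level $r$.

**Example.** Take $g_1(x)=71x$, $g_2(x)=4x^2$, $b=310$, and ten units of each kind of traffic. At level 1 nobody takes the detour, since $710=400+310$. At level 2 one unit takes it, since $639=484+155$. The cost rises from $S(1)=11100$ to $S(2)=11385$, although $r=2$ lies in the helpful range of [1] for both degrees.

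## III. Main Results

### A. The Common Degree Is Necessary

**Theorem 1.** Let $\mathcal F$ be a family of nonzero congestion terms, closed under positive multiples. Suppose that $S(r)\le S(q)$ on two parallel links, for all congestion terms in $\mathcal F$, all free-flow costs and all demands. Then there is a single $k\ge1$ such that every member of $\mathcal F$ has the form $ax^k$.

*Remark.* Even giving all edges the same shape, $a_eg(x)+b_e$, is not enough unless $g$ is a power.

*Proof.* Take $g_1,g_2\in\mathcal F$ and points $y_1,y_2$ where they are respectively positive and differentiable. Rescale so that $g_i(y_i)=1$. Let $k_i=y_ig_i'(y_i)$ and $L=g_1'(y_1)+g_2'(y_2)>0$.

Route demand $y_1+y_2$ over links with costs $g_1$ and $g_2+\varepsilon$. For small $\varepsilon>0$, the equilibrium at level $\rho$ is $(y_1+\delta,y_2-\delta)$, where
$$g_1(y_1+\delta)-g_2(y_2-\delta)=\varepsilon/\rho .$$
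Thus $\delta=\varepsilon/(\rho L)+o(\varepsilon)$. The social cost is $y_1+y_2+\varepsilon y_2+(k_1-k_2)\delta+o(\varepsilon)$, so
$$S(r)-S(q)=\varepsilon\,(k_2-k_1)(1/q-1/r)/L+o(\varepsilon).$$
The hypothesis gives $k_2\le k_1$, and symmetry gives equality.

Hence there is one $k$ such that every $g\in\mathcal F$ satisfies $xg'(x)/g(x)=k$ almost everywhere on the interval $\{g>0\}=(c,\infty)$. Since $\ln g$ is locally Lipschitz there, $g(x)=ax^k$ on that interval. Continuity forces $c=0$, and convexity forces $k\ge1$. ∎

### B. The Exact Worst Case for Polynomial Costs

For $1\le p\le d$, let $\mathcal P_{p,d}$ be the class of costs $b+\sum_ka_kx^k$ with nonnegative coefficients and finitely many exponents $k\in[p,d]$. We need two lemmas. The first supplies upper bounds, and the second supplies examples.

**Lemma 1.** Let $x$ be an equilibrium at level $r$. Let $y$ be an equilibrium at level $q$ with demands multiplied by $\sigma\ge1$, and put $w=y/\sigma$. For $m\ge r$, put $\nu=\beta m-q$. Then $0\le\nu\le m-1$ and $C(x)\le B(y)+\sum_eT_e$, where
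$$T_e=x_eg_e(x_e)-\big(mg_e(x_e)-\nu g_e(y_e)\big)(x_e-w_e).$$

**Lemma 2.** Let $k_1,k_2\ge1$ and $z_1,z_2>0$, and suppose that $u_i=z_i^{k_i}$ satisfy $\beta<u_1<1<u_2$. Put
$$W_1=\frac{u_2-\beta}{1-z_1},\qquad W_2=\frac{u_1-\beta}{z_2-1}.$$
There is a game on the triangle, with $g_i$ a multiple of $x^{k_i}$, in which
$$S(q)=W_1+W_2,\qquad S(r)=\sum_{i=1}^2W_i\big(z_i^{k_i+1}+q(1-z_i)\big).$$

With $\nu=\beta m-q$ and $h_k(z)=(z^k-\beta)(z-1)$, define
$$f_k(m,z)=z^{k+1}-(mz^k-\nu)(z-1)=z^{k+1}+q(1-z)-mh_k(z),$$
$$\varphi(m)=\max_{k\in\{p,d\}}\ \sup_{z\ge0}f_k(m,z),\qquad H=\inf_{m\ge r}\varphi(m).$$

**Theorem 2.** Every game with costs in $\mathcal P_{p,d}$ satisfies $S(r)\le H\,S(q)$. Equality holds, with $S(q)>0$, for a game on the triangle in which each congestion term is a multiple of $x^p$ or of $x^d$.

*Remark.* The function $\varphi$ is convex, so $H$ is the value of a convex problem in one variable. Theorem 1 shows that $H>1$ whenever $p<d$.

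*Proof.* **Upper bound.** Substituting $u=z^k$ gives
$$f_k(m,z)=u+(u^{1/k}-1)\big(\nu-(m-1)u\big). \tag{2}$$
For fixed $u$ this is monotone in $k$. Hence $f_k(m,z)\le\varphi(m)$ for all $k\in[p,d]$. Taking $z=1$ shows that $\varphi(m)\ge1$.

Apply Lemma 1 with $\sigma=1$. The quantity $T_e$ is linear in $g_e$. A monomial $ax^k$ contributes $ay_e^{k+1}f_k(m,x_e/y_e)$ if $y_e>0$, and $(1-m)ax_e^{k+1}\le0$ if $y_e=0$. Whenever $\varphi(m)$ is finite, it follows that
$$C(x)\le B(y)+\varphi(m)A(y)\le\varphi(m)C(y).$$

**Equality.** If $H=1$, a game with only local traffic suffices. Assume $H>1$.

For $m$ in a compact subset of $(1,\infty)$, we have $f_k(m,z)\to-\infty$ uniformly as $z\to\infty$. So $\varphi$ is finite and continuous for $m>1$, and its maximizers $z$ are locally bounded. Since $h_k$ takes negative values, $\varphi(m)\to\infty$ as $m\to\infty$. If $r=1$, then $f_k(1,z)=z^k$, so also $\varphi(m)\to\infty$ as $m\downarrow1$. The infimum is therefore attained at some $m^*\ge r$ with $m^*>1$.

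Call a pair $(k,z)$ with $k\in\{p,d\}$ *active* if $f_k(m^*,z)=H$. If $(k,z)$ attains $\varphi(m)$ for some $m\ge r$, then
$$H\le f_k(m,z)\le H-(m-m^*)h_k(z).$$
Letting $m\downarrow m^*$ and passing to a subsequence gives an active pair $(k_1,z_1)$ with $h_{k_1}(z_1)\le0$. If $m^*>r$, letting $m\uparrow m^*$ gives an active pair $(k_2,z_2)$ with $h_{k_2}(z_2)\ge0$.

For $z\le1$ we have $z^{k+1}+q(1-z)\le1<H$. An active pair with $z\le1$ must therefore have $h_k(z)<0$, that is, $\beta<z^k<1$. For $z>1$ we have $h_k(z)>0$. Writing $u_i=z_i^{k_i}$, we conclude that $\beta<u_1<1$, and that $u_2>1$ if $m^*>r$.

*Case 1: $m^*>r$.* Use the game of Lemma 2. Its weights satisfy $W_1h_{k_1}(z_1)+W_2h_{k_2}(z_2)=0$. Hence
$$S(r)=\sum_iW_if_{k_i}(m^*,z_i)=H\,S(q).$$

*Case 2: $m^*=r$.* Here $\nu=0$. Take one unit of through traffic, no local traffic, $g_1(x)=x^{k_1}$, $g_2=0$ and $b=ru_1$. Since $b/q=u_1/\beta>1$, all traffic uses $e_1$ at level $q$, and $S(q)=1$. At level $r$ the load on $e_1$ is $z_1$, so
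$$S(r)=z_1^{k_1+1}+ru_1(1-z_1)=f_{k_1}(r,z_1)=H.\qquad∎$$

**Corollary 1.** Let $p=1$ and $D=\gamma^2d$.

1. If $r\le2$, then $H\le e^{\sqrt D}$.
2. If $D\to\infty$ while $r$ stays bounded, then $H=(1+o(1))\,D/(4\ln D)$.

*Remark.* For $q=1$ and $r\le2$, the harm stays bounded exactly when $r-1=O(1/\sqrt d)$. The safe range thus shrinks with the degree. At $r=2$ the harm is asymptotic to $d/(16\ln d)$, while the classical price of anarchy is asymptotic to $d/\ln d$ [13]. Over all convex costs, $S(r)/S(q)$ is unbounded on the triangle.

*Proof.* Let $m\ge r$ and $m>1$. Maximizing a quadratic gives
$$\sup_zf_1(m,z)=1+\frac{(\gamma m+q-2)^2}{4(m-1)}.$$
Now take $k=d$ in (2). For $u\le1$, the value lies between $u$ and $f_1(m,u)$. For $u\ge1$, the inequalities $\nu\le m-1$ and $u^{1/d}-1\ge(\ln u)/d$ bound it by
$$u-(m-1)(u-1)(\ln u)/d .$$
This is at most $u$, and it is at most 1 once $u\ge e^{d/(m-1)}$. Therefore
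$$H\le\max\Big\{1+\frac{(\gamma m+q-2)^2}{4(m-1)},\ e^{d/(m-1)}\Big\}. \tag{3}$$

For part 1, take $m=1+\sqrt d/\gamma\ge2$. Since $1\le\gamma+q\le2$, the first term of (3) is at most $1+\sqrt D/4$. The second is $e^{\sqrt D}$.

For part 2, take $m=1+d/\ln\big(D/(4\ln D)\big)$. Then $\gamma m\ge D/\ln D\to\infty$, so eventually $m\ge r$. Both terms of (3) are $(1+o(1))D/(4\ln D)$.

For the matching lower bound, apply Lemma 2 with $k_1=1$, $u_1=1-\gamma/2$, $k_2=d$ and $u_2=D$. Then $W_1\le2D/\gamma$, $W_2=\gamma/\big(2(D^{1/d}-1)\big)$ and $S(r)\ge DW_2$. Since $D\le d$,
$$\frac{S(q)}{S(r)}\le\frac1D+\frac{4(D^{1/d}-1)}{\gamma^2}=(1+o(1))\frac{4\ln D}{D}.\qquad∎$$

### C. A Sharp Guarantee for All Convex Costs

In the last example, caution pushes a little extra traffic onto a steep edge. A small rise in demand would be damaging there too. This suggests measuring the harm of caution in units of traffic.

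In this subsection $q=1<r$. For $r\le5$, let $\sigma(r)$ be the solution in $(1,5/4]$ of
$$1-\frac1r=\frac{2(\sigma-1)\big(1+\sqrt{1+\sigma}\big)}{\sigma^2}. \tag{4}$$
It is unique, because the right side increases from $0$ to $4/5$ on $[1,5/4]$. For $r\ge5$, let $\sigma(r)=r/(2\sqrt{r-1})$. Both definitions give $\sigma(5)=5/4$, and $1.129<\sigma(2)<1.13$.

**Theorem 3.** Every game with convex costs satisfies $S(r)\le S(1;\sigma(r))$. For every $0<\sigma'<\sigma(r)$, some game on the triangle has $S(r)>S(1;\sigma')$.

*Proof.* Write $\sigma=\sigma(r)$. Put $m=\sigma/(\sigma-1)\ge5$ if $r\le5$, and $m=r$ if $r\ge5$. Let $\nu=m/r-1$. In both cases,
$$m\ge r,\qquad m(1-1/\sigma)\ge1,\qquad\nu(1-1/\sigma)\le1. \tag{5}$$

The quadratic $Q(z)=z^2-(mz-\sigma\nu)(z-1)$ has maximum
$$1+\frac{(m-\sigma\nu-2)^2}{4(m-1)},\qquad\text{attained at }z^*=\frac{m+\sigma\nu}{2(m-1)}.$$
For $r\ge5$ we have $m-\sigma\nu-2=r-2$. For $r\le5$ we have $m-1=1/(\sigma-1)$, and (4) gives
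$$m-\sigma\nu-2=m\sigma\gamma-2=2\sqrt{1+\sigma}.$$
In both cases the maximum equals $\sigma^2$, and $0<z^*<1$.

**Upper bound.** By Lemma 1, it suffices to prove $T_e\le y_eg_e(y_e)$ on every edge. We drop the subscript and write
$$T=g(x)\big(x-m(x-w)\big)+\nu g(y)(x-w).$$

Suppose $x\ge y$. By (5), the coefficient of $g(x)$ is nonpositive. Replacing $g(x)$ by $g(y)$ and using $m-\nu\ge1$ gives
$$T\le g(y)\big(x-(m-\nu)(x-w)\big)\le wg(y)\le yg(y).$$

Suppose $x<y$. Convexity gives $0\le g(x)\le g(y)x/y$. Since $T$ is affine in $g(x)$, it suffices to check the endpoints. At the lower endpoint, (5) gives $T\le\nu(1-1/\sigma)yg(y)\le yg(y)$. At the upper endpoint, $T=yg(y)Q(x/w)/\sigma^2\le yg(y)$.

**Sharpness.** Take one unit of through traffic and $g_1(x)=x$.

If $r\ge5$, take no local traffic, $g_2=0$ and $b=rz^*=2\sigma^2$. At level $r$ the load on $e_1$ is $z^*$, so $S(r)=Q(z^*)=\sigma^2$.

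If $r<5$, write
$$Q(z)=z^2+\sigma(1-z)+m(1-z)(z-\sigma/r).$$
The first two terms sum to at most $\sigma$ on $[0,1]$. As $Q(z^*)=\sigma^2$, we get $z^*>\sigma/r$. Take $b=\sigma$ and local demand $\mu=(1-z^*)/(\sigma-1)$. Let $g_2$ be a hinge that vanishes on $[0,\sigma'\mu]$ and has $g_2(\sigma\mu)=z^*-\sigma/r$.

Sending $1-z^*$ along the detour gives $e_2$ the load $\sigma\mu=m(1-z^*)$. This flow is an equilibrium at level $r$, and its cost is $Q(z^*)=\sigma^2$.

In both games $b\ge\sigma>\sigma'$. At level 1 with demands multiplied by $\sigma'$, all through traffic therefore uses $e_1$, and $e_2$ costs nothing. Thus $S(1;\sigma')=\sigma'^2<\sigma^2$. ∎

## IV. The Effect of Topology on the Harm of Caution

With two commodities and convex costs, three nodes already allow unbounded harm. With one commodity, the size of the network limits it.

### A. Notation and Graph Topologies

Throughout this section, one commodity of demand $\mu$ travels from $s$ to $t$ in a graph with $n\ge2$ nodes.

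**Definition 2.** A network is *series-parallel* if it can be built from single directed edges by series and parallel composition.

Put $\eta=1$ for series-parallel networks and $\eta=\lfloor n/2\rfloor$ otherwise. Let $\Lambda_\rho$ be the shortest $s$–$t$ distance at an equilibrium at level $\rho$, for the lengths in Definition 1.

### B. The Upper Bound

We bound the free-flow cost and the perceived cost separately.

**Lemma 3.** If $x$ is an equilibrium at level $r$ and $y$ is feasible, then $B(x)\le\max\{1,r/4\}\,C(y)$.

**Lemma 4.** $\Lambda_r\le(\beta+\gamma\eta)\Lambda_q$.

**Theorem 4.** Every single-commodity game with convex costs satisfies $S(r)\le K\,S(q)$, where
$$K=1+\Big(\frac1q-\frac1r\Big)\eta+\Big(1-\frac1r\Big)\max\Big\{0,\frac r4-1\Big\}.$$
The constant is best possible in the following cases:

1. $r\le4$, for series-parallel networks and for every $n\ge2$;
2. $r>4$ and $q=1$, for series-parallel networks and for every odd $n\ge3$.

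*Proof of the bound.* Let $x$ and $y$ be equilibria at levels $r$ and $q$. Then $\mu\Lambda_r=A(x)+B(x)/r$ and $\mu\Lambda_q=A(y)+B(y)/q\le C(y)/q$. By Lemmas 3 and 4,
$$C(x)=\mu\Lambda_r+\Big(1-\frac1r\Big)B(x)\le\Big[\frac{\beta+\gamma\eta}{q}+\Big(1-\frac1r\Big)\max\Big\{1,\frac r4\Big\}\Big]C(y).$$
The bracket equals $K$. ∎

### C. Tightness of the Bound: Negative Examples

In both examples, a lightly used Braess graph fixes the perceived cost. Almost all users pay that cost on a separate main road.

**1) The case $r\le4$.** Fix $\eta\ge1$, $z\in(\beta,1)$ and $M>0$. Put
$$\delta=(1-z)/\eta,\qquad\lambda=z-\beta .$$
The nodes are $v_1,\dots,v_\eta,w_1,\dots,w_\eta$, with $s=v_1$ and $t=w_\eta$. The table lists the edges, their costs and the loads of two flows. Here $\xi$ denotes the load and $\xi_+=\max\{0,\xi\}$.

| Edge | Cost | Load in $y$ | Load in $x$ |
|---|---|---|---|
| $(v_i,w_i)$, $i\le\eta$ | $\xi$ | $1$ | $z$ |
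| $(v_{i+1},w_i)$, $i<\eta$ | $q$ | $0$ | $1-z+\delta$ |
| $(s,v_i)$, $i>1$ | $(i-1)\lambda(\xi-1)_+/\delta$ | $1$ | $1+\delta$ |
| $(w_i,t)$, $i<\eta$ | $(\eta-i)\lambda(\xi-1)_+/\delta$ | $1$ | $1+\delta$ |
| main road $(s,t)$ | $q+\eta\lambda(\xi-M)_+/\delta$ | $M$ | $M+\delta$ |

The graph is acyclic, and both columns are flows of value $M+\eta$.

For $y$ at level $q$, give each $v_i$ potential 0 and each $w_i$ potential 1. For $x$ at level $r$, give $v_i$ potential $(i-1)\lambda$ and $w_i$ potential $\beta+i\lambda$. In each case, the length of every edge equals the potential difference across it. All $s$–$t$ paths then have equal length, so both flows are equilibria.

We obtain $S(q)=\eta+qM$ and $S(r)\ge M(q+\eta\lambda)$. Letting $M\to\infty$ and then $z\to1$, the resulting lower bound on the ratio tends to $1+\eta\gamma/q=K$.

The graph has $2\eta$ nodes. For odd $n$, insert a zero-cost edge in series. For $\eta=1$, the graph consists of two parallel links.

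**2) The case $r>4$, $q=1$.** Take $z>1/2$ and put $\Lambda=\beta+\eta\lambda\ge z$. Replace the main road by a new node $u$ and three edges:

| Edge | Cost | Load in $y$ | Load in $x$ |
|---|---|---|---|
| $(s,u)$ | $\xi/M$ | $M$ | $M/2$ |
| $(s,u)$ | $r/2$ | $0$ | $M/2+\delta$ |
| $(u,t)$ | $(\Lambda-\frac12)(\xi-M)_+/\delta$ | $M$ | $M+\delta$ |

Give $u$ potential 1 for $y$ and $1/2$ for $x$. Every length still equals the potential difference, with one exception. In $y$, the edge of cost $r/2$ is longer, and it is unused. So both flows remain equilibria.

Now $S(1)=\eta+M$ and $S(r)\ge M\big(\Lambda+(r-1)/4\big)$. In the same limit, the lower bound on the ratio tends to $\beta+\gamma\eta+(r-1)/4=K$. The graph has $2\eta+1$ nodes and is series-parallel for $\eta=1$. This completes the proof of Theorem 4. ∎

## V. Conclusions and Future Work

The guarantee that shared caution helps depends on a common exponent. With mixed degrees up to $d$, any fixed amount of caution can raise the social cost by a factor of order $d/\log d$. Any fixed amount of under-estimation can lower it by a factor of the same order. For general convex costs, the harm of caution is still bounded in units of traffic, by the sharp factor $\sigma(r)$.

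We have not shown Theorem 4 to be tight for $r>4$ when $n$ is even or $q<1$. We also leave open the exact harm in single-commodity networks when both the degree and the number of nodes are bounded.

## Appendix

### A. Proof of Lemma 1

From $m\ge r$ we get $\nu\ge\beta r-q=0$ and $m-\nu=\gamma m+q\ge r\ge1$. The flow $w$ is feasible for the original demands, and $\sigma x$ is feasible for the scaled demands. By (1),
$$\sum_e\big(g_e(x_e)+b_e/r\big)(x_e-w_e)\le0\le\sum_e\big(g_e(y_e)+b_e/q\big)(x_e-w_e).$$
Take $m$ times the left sum minus $\nu$ times the right sum. Since $m/r-\nu/q=1$,
$$B(x)-B(w)+\sum_e\big(mg_e(x_e)-\nu g_e(y_e)\big)(x_e-w_e)\le0 .$$
Adding $A(x)$ to both sides and using $B(w)\le B(y)$ proves the claim. ∎

### B. Proof of Lemma 2

Let the through demand be $y_1=1/(1-z_1)>1$ and the local demand be $y_2=1/(z_2-1)$. Put
$$c_1=u_2-\beta,\qquad c_2=u_1-\beta,\qquad g_i(x)=c_i(x/y_i)^{k_i},\qquad b=q(c_1-c_2)>0 .$$
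Then $W_i=c_iy_i$. Since $c_1=c_2+b/q$, the flow with no detour traffic is an equilibrium at level $q$. Its cost is $W_1+W_2$.

Move one unit to the detour. The loads on $e_1$ and $e_2$ become $z_1y_1$ and $z_2y_2$. Since
$$c_1u_1-c_2u_2=\beta(u_2-u_1)=b/r,$$
this is an equilibrium at level $r$. Its cost is $\sum_iW_iz_i^{k_i+1}+b$, and $b=q\sum_iW_i(1-z_i)$. ∎

### C. Proof of Lemma 3

By (1), $B(x)\le B(y)+r\sum_eg_e(x_e)(y_e-x_e)$. Terms with $x_e\ge y_e$ are nonpositive. For the others, convexity gives
$$g_e(x_e)(y_e-x_e)\le g_e(y_e)\frac{x_e(y_e-x_e)}{y_e}\le\frac{y_eg_e(y_e)}4 .$$
Hence $B(x)\le B(y)+(r/4)A(y)$. ∎

### D. Proof of Lemma 4

Let $x$ and $y$ be equilibria at levels $r$ and $q$. Let $\ell'_e=g_e(x_e)+b_e/r$ and $\ell_e=g_e(y_e)+b_e/q$. Write $\pi'$ and $\pi$ for the corresponding distances from $s$, and put $\psi=\pi'-\beta\pi$. Then $\psi(s)=0$, and we must show that $\psi(t)\le\gamma\eta\Lambda_q$.

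Call $e$ *forward* if $y_e>0$ and $x_e\le y_e$. Call it *backward* if $x_e>y_e$.

There is a simple $s$–$t$ path that follows forward edges along their direction and backward edges against it. Otherwise, let $R$ be the set of nodes reachable from $s$ in this way, so that $t\notin R$. Every edge entering $R$ has $x_e\le y_e$. Every edge leaving $R$ has $x_e\ge y_e$, strictly so if $y_e>0$, and some leaving edge has $y_e>0$. The net flow out of $R$ is then larger in $x$ than in $y$, a contradiction.

In a series-parallel network, the path can consist of forward edges alone (compare [14]). This follows by induction for any two flows where the value of $y$ is positive and at least that of $x$. In a series composition both parts inherit this condition, and in a parallel composition at least one part does.

A forward edge $e=(u,v)$ is used by $y$, so
$$\pi'(v)-\pi'(u)\le\ell'_e\le\ell_e=\pi(v)-\pi(u).$$
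Thus $\psi(v)-\psi(u)\le\gamma\big(\pi(v)-\pi(u)\big)$. Its endpoints lie on a path used by $y$, so their $\pi$-values are in $[0,\Lambda_q]$. By telescoping, a run of consecutive forward edges raises $\psi$ by at most $\gamma\Lambda_q$.

A backward edge $e=(u,v)$ is used by $x$, so
$$\pi'(v)-\pi'(u)=\ell'_e\ge\beta\ell_e\ge\beta\big(\pi(v)-\pi(u)\big).$$
Crossing it from $v$ to $u$ therefore does not raise $\psi$.

The maximal forward runs of a simple path are node-disjoint, and each has at least two nodes. There are at most $\lfloor n/2\rfloor$ of them, and only one in the series-parallel case. Hence $\psi(t)\le\gamma\eta\Lambda_q$. ∎

## References

[1] S. Sekar, L. Zheng, L. J. Ratliff and B. Zhang, "Uncertainty in multi-commodity routing networks: When does it help?" arXiv:1709.08441.

[2] G. Sharon, J. P. Hanna, T. Rambha, M. W. Levin, M. Albert, S. D. Boyles and P. Stone, "Real-time adaptive tolling scheme for optimized social welfare in traffic networks," *AAMAS*, 2017.

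[3] P. N. Brown and J. R. Marden, "Can taxes improve congestion on all networks?" arXiv:1911.10181.

[4] R. Meir and D. Parkes, "Playing the wrong game: Bounding externalities in diverse populations of agents," arXiv:1411.1751.

[5] Y. Cheng and T. Jiang, "How much can approximate equilibria change the social cost of selfish routing?" arXiv:2611.01234.

[6] P. Kleer and G. Schäfer, "The impact of worst-case deviations in non-atomic network routing games," arXiv:1605.01510.

[7] P. Kleer and G. Schäfer, "Path deviations outperform approximate stability in heterogeneous congestion games," *SAGT*, 2017.

[8] T. Roughgarden, "On the severity of Braess's paradox: Designing networks for selfish users is hard," *J. Comput. Syst. Sci.*, 2006.

[9] H. Lin, T. Roughgarden, É. Tardos and A. Walkover, "Stronger bounds on Braess's paradox and the maximum latency of selfish routing," *SIAM J. Discrete Math.*, 2011.

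[10] E. Nikolova and N. E. Stier-Moses, "The burden of risk aversion in mean-risk selfish routing," *ACM EC*, 2015.

[11] J. R. Correa, A. S. Schulz and N. E. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games Econ. Behav.*, 2008.

[12] T. Roughgarden and É. Tardos, "How bad is selfish routing?" *J. ACM*, 2002.

[13] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, 2003.

[14] I. Milchtaich, "Network topology and the efficiency of equilibrium," *Games Econ. Behav.*, 2006.
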